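# SHARP BOUNDS ON THE NUMBER OF COMPONENTS OF PARETO EFFICIENT SETS IN EUCLIDEAN LOCATION PROBLEMS WITH TWO OVERLAPPING FORBIDDEN BALLS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the Euclidean point-objective location problem with at most $m$ demand points in $\mathbb R^n$, $n\ge2$, when some open balls are forbidden for the new facility. For pairwise disjoint balls, Günther (2018) described the Pareto efficient set by means of one unconstrained problem per ball, and his description implies that this set is connected. We determine how badly this fails for two balls that overlap without being nested. If their radii differ and $n$ is fixed, the largest number of connected components of the set of (strictly, weakly) Pareto efficient solutions is $\Theta(m^{\lfloor n/2\rfloor^2})$. This holds for every such pair of balls, however small the overlap or the difference of the radii. If the dimension may vary as well, the largest number is $2^{\Theta(m^2)}$. If the radii are equal, there are at most eight components. The upper bounds follow from an exact description of the solution sets by reflected copies of the balls. The examples also give lower bounds on the size of any decomposition into unconstrained problems with attracting and repulsive points.

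**KEYWORDS:** Multi-objective optimization, Pareto efficiency, Forbidden regions, Location theory, Connected components, Upper Bound Theorem.

**MSC:** 90C29, 90B85, 90C26, 52B05

## 1. INTRODUCTION

In the point-objective location problem, a new facility is to be placed close to all points of a finite set $\mathcal A=\{a^1,\dots,a^m\}\subseteq\mathbb R^n$. With the Euclidean norm and a feasible set $X$, the problem reads

$$\begin{cases} g(x):=(\|x-a^1\|,\dots,\|x-a^m\|)\to\min\\ x\in X.\end{cases}$$

A feasible point is Pareto efficient if no feasible point is at least as close to every demand point and closer to one of them.

For $X=\mathbb R^n$, the set $\operatorname{Eff}(X\mid g)$ of these points is $\operatorname{conv}\mathcal A$ (see Durier and Michelot [4]). For closed convex $X$, it is the projection of $\operatorname{conv}\mathcal A$ onto $X$ (see Ndiaye and Michelot [14]). Carrizosa et al. [3] gave a construction for planar unions of polyhedra. Günther [6] treated the complement of finitely many pairwise disjoint open balls, with centers $d^i$ and boundary spheres $S_i$. Combining the penalization method of Günther and Tammer [7] with the work of Jourani, Michelot and Ndiaye [12] on attraction and repulsion, he proved in [6, Th. 5.1] that

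$$\operatorname{Eff}(X\mid g)=(X\cap\operatorname{conv}\mathcal A)\cup\bigcup_i(S_i\cap P_i).\tag{1.1}$$

Here $P_i$ is the efficient set of the unconstrained problem with the additional repulsive point $d^i$. It equals $\mathbb R^n$ if $d^i\in\operatorname{rint}(\operatorname{conv}\mathcal A)$, and $\operatorname{conv}\mathcal A+\operatorname{cone}(\mathcal A-d^i)$ otherwise. The same formula holds for weak efficiency if "rint" is omitted. An instance with three overlapping discs [6, Ex. 5.1] shows that disjointness cannot simply be dropped. There, however, (1.1) misses only a corner point of $X$, so one might hope that a few correction terms suffice.

We show that this hope fails already for two balls. Our measure of complexity is the number of connected components, which is one for the set (1.1) when $n\ge2$. For two overlapping, non-nested balls in $\mathbb R^n$, $n\ge2$, and at most $m$ demand points, we prove the following for strict, ordinary and weak efficiency.

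- If the radii differ and $n$ is fixed, the largest number of components is $\Theta(m^{\lfloor n/2\rfloor^2})$. Thus it is of order $m$ in dimensions 2 and 3, of order $m^4$ in dimensions 4 and 5, and of order $m^9$ in dimensions 6 and 7.
- If the radii differ and one also maximizes over $n$, the largest number is $2^{\Theta(m^2)}$.
- If the radii are equal, there are at most eight components.

Components of Pareto sets have been counted in other settings. Hoa, Phuong and Yen [11] constructed linear fractional problems with $m$ criteria and $m$ components. Hieu proved finiteness for polynomial problems [8], estimates for monotone affine vector variational inequalities [9], and connectedness of the weakly efficient set for convex polynomial problems [10]. We know of no earlier sharp bound for location problems with forbidden regions.

The exponent $\lfloor n/2\rfloor^2$ comes from applying the Upper Bound Theorem of McMullen [13] twice. The demand points determine $L=O(m^{\lfloor n/2\rfloor})$ reflections, each reflection removes a cap from a sphere, and $L$ caps leave $O(L^{\lfloor n/2\rfloor})$ holes. Extremal constructions for each step alone are known, and we borrow an idea from each. Polytopes whose shadows have many vertices on a parabola are due to Bach, Disser, Huiberts and Mosis [2], building on Amenta and Ziegler [1]. Short arcs placed at the vertices of a simplex are used by Edelsbrunner and Pach [5] to create many holes in a union of balls. The difficulty here is to make both steps extremal at once, although the $L$ caps depend on only $nm$ parameters.

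The paper proceeds as follows. Section 2 collects facts on reflections and polyhedra. Section 3 contains the description of the solution sets and the upper bounds. Section 4 develops the tools for the examples, which are constructed in Section 5. Section 6 contains final remarks.

## 2. PRELIMINARIES

We write $\operatorname{int}$, $\operatorname{rint}$, $\operatorname{bd}$, $\operatorname{cl}$, $\operatorname{conv}$ and $\operatorname{card}$ in the usual sense. The convex conic hull of $Y$ is $\operatorname{cone}Y$, with $\operatorname{cone}\emptyset=\{0\}$. The number of connected components of $Y$ is $b_0(Y)$. Except in Remark 3.1, we work under the following assumption:

$$\begin{cases} n\ge2,\ \text{and } D_i\subseteq\mathbb R^n \text{ is the closed ball with center } d^i \text{ and radius } r_i,\ i=1,2;\\ |r_1-r_2|<\|d^1-d^2\|<r_1+r_2;\\ S_i:=\operatorname{bd}D_i,\qquad X:=\mathbb R^n\setminus(\operatorname{int}D_1\cup\operatorname{int}D_2).\end{cases}\tag{2.1}$$

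The set $X$ is partitioned into

$$\Sigma_\emptyset:=\mathbb R^n\setminus(D_1\cup D_2),\quad \Sigma_1:=S_1\setminus D_2,\quad \Sigma_2:=S_2\setminus D_1,\quad \Sigma_{12}:=S_1\cap S_2.$$

We regard the subscripts as subsets $J\subseteq\{1,2\}$.

### 2.1. Solution concepts and reflections

A point $x\in X$ is weakly efficient if no $y\in X$ is closer to all demand points. It is strictly efficient if no $y\in X\setminus\{x\}$ is at least as close to all of them. The corresponding sets satisfy

$$\operatorname{SEff}(X\mid g)\subseteq\operatorname{Eff}(X\mid g)\subseteq\operatorname{WEff}(X\mid g).$$

Throughout, $E$ denotes any one of these three sets.

The affine functions $h(z)=\langle u_h,z\rangle-s_h$ form a vector space of dimension $n+1$. If $u_h\ne0$, the reflection in the hyperplane $\{h=0\}$ is $\sigma_h(x)=x-2h(x)u_h/\|u_h\|^2$, and

$$\|\sigma_h(x)-z\|^2=\|x-z\|^2+\frac{4h(x)h(z)}{\|u_h\|^2}\quad\text{for all }x,z\in\mathbb R^n.\tag{2.2}$$

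Define

$$H:=\begin{cases}\{h\mid h\ge0\text{ on }\mathcal A\}&\text{for strict efficiency},\\ \{h\mid h\ge0\text{ on }\mathcal A,\ h(a)>0\text{ for some }a\in\mathcal A\}&\text{for efficiency},\\ \{h\mid h>0\text{ on }\mathcal A\}&\text{for weak efficiency}.\end{cases}$$

The next lemma is the standard bisector argument.

**Lemma 2.1.** *A point $x\in X$ lies outside $E$ if and only if some $h\in H$ satisfies $h(x)<0$ and $\sigma_h(x)\in X$. If $x\in S_i$, $h\in H$ and $h(x)<0$, then $\sigma_h(x)\notin\operatorname{int}D_i$ if and only if $h(d^i)\le0$.*

**Proof:** Every $y\ne x$ equals $\sigma_h(x)$ for a nonconstant $h$ with $h(x)<0$, and every $h\in H$ with $h(x)<0$ is nonconstant. Apply (2.2) with $z\in\mathcal A$ and with $z=d^i$. □

For $J\subseteq\{1,2\}$, put

$$C_J:=\{h\mid h\ge0\text{ on }\mathcal A,\ h(d^i)\le0\text{ for }i\in J\},\qquad H_J:=H\cap C_J,$$

$$P_J:=\{x\in\mathbb R^n\mid h(x)\ge0\text{ for all }h\in H_J\}.$$

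If $h^*\in H_J$, then $h+\varepsilon h^*\in H_J$ for all $h\in C_J$ and $\varepsilon>0$. So $H_J$ is empty or dense in $C_J$. By Farkas' lemma, for every finite set $\mathcal B$,

$$\{x\mid h(x)\ge0\text{ whenever }h\ge0\text{ on }\mathcal A\text{ and }h\le0\text{ on }\mathcal B\}=\operatorname{conv}\mathcal A+\operatorname{cone}(\mathcal A-\mathcal B).\tag{2.3}$$

Hence $P_J=\mathbb R^n$ if $H_J=\emptyset$, and otherwise $P_J$ is the set (2.3) with $\mathcal B=\{d^i\mid i\in J\}$. In particular, $P_\emptyset=\operatorname{conv}\mathcal A$. The sets (2.3) are the polyhedra that occur in [12] and in (1.1).

### 2.2. Polyhedra and spheres

Let $U(\ell,n)$ be the least number such that every cone in $\mathbb R^{n+1}$ defined by at most $\ell$ homogeneous linear inequalities is generated by at most $U(\ell,n)$ vectors. Then

$$U(\ell,n)=O(\ell^{\lfloor n/2\rfloor})\ \text{ for fixed }n,\qquad U(\ell,n)\le\min\{2^\ell,(\ell+1)^n\}+2n+2.\tag{2.4}$$

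Indeed, the lineality space needs at most $2n+2$ generators. The first estimate is the Upper Bound Theorem [13] for a cross-section of the pointed part. The second holds because each extreme ray of that part is determined by at most $n$ tight inequalities.

**Lemma 2.2.** *Let $S\subseteq\mathbb R^n$ be a sphere, and let $P\neq\emptyset$ be the solution set of $\ell$ strict or non-strict linear inequalities. If $\operatorname{cl}P=\operatorname{conv}V+\operatorname{cone}W$ with finite sets $V,W$, then*

$$b_0(S\cap P)\le\operatorname{card}V+\operatorname{card}W.$$

*In particular, $b_0(S\cap P)\le U(\ell+1,n)$.*

**Proof:** We may assume that $S$ bounds the open unit ball $B$. If $P\cap B=\emptyset$, then $S\cap P$ has at most one point. Otherwise, central projection from a point of $P\cap B$ retracts $P\setminus B$ onto $S\cap P$. It therefore suffices to label the points $x\in S\cap P$ by elements of the disjoint union of $V$ and $W$ so that points with equal labels can be joined in $P\setminus B$.

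If $\langle x,w\rangle>0$ for some $w\in W$, use the label $w$. The ray $x+\mathbb R_+w$ lies in $P\setminus B$, and two such rays are joined by a segment far from $B$.

Otherwise $\langle x,v\rangle\ge1$ for some $v\in V$, and we use the label $v$. If $\|v\|=1$, then $x=v$. If $\|v\|>1$, then $[x,v[\ \subseteq P\setminus B$, and two such segments are joined by a segment near $v$.

The last assertion follows by homogenizing $\operatorname{cl}P$. □

## 3. LOCATION PROBLEMS INVOLVING TWO OVERLAPPING BALLS

### 3.1. Geometrical description of the solution sets

Every nonzero $h\in C_1$ is nonconstant. If $C_1$ is not a line, let $\mathcal G_1$ be a smallest set generating the cone $C_1$. If $C_1$ is a line $\mathbb Rh_0$, choose the sign so that $h_0(d^2)\ge0$, and let $\mathcal G_1:=\{h_0\}$. Put $D_2^h:=\operatorname{int}D_2$ for $h\in H$ and $D_2^h:=D_2$ for $h\notin H$. Define

$$K_1:=\begin{cases}S_1\cap\bigcap_{h\in\mathcal G_1}\sigma_h(D_2^h)&\text{if }h(d^2)>0\text{ for all }h\in\mathcal G_1,\\ \emptyset&\text{otherwise.}\end{cases}$$

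The set $K_2$ is defined by exchanging the indices.

On a sphere, membership in a ball is a linear condition (see, e.g., Runge [15]). Accordingly, we put

$$\pi(x):=\|x-d^2\|^2-r_2^2-\|x-d^1\|^2+r_1^2,\qquad Q(x,h):=\pi(x)\|u_h\|^2+4h(x)h(d^2).$$

Both functions are affine in $x$. We have $\Sigma_1=S_1\cap\{\pi>0\}$ and $\Sigma_{12}=S_1\cap\{\pi=0\}$. For $x\in S_1$ and $u_h\ne0$, formula (2.2) gives

$$Q(x,h)=\|u_h\|^2\big(\|\sigma_h(x)-d^2\|^2-r_2^2\big).\tag{3.1}$$

By Lemma 2.1, for every $x\in\Sigma_1$,

$$x\in E\iff Q(x,h)<0\ \text{ for all }h\in H_1\text{ with }h(x)<0.\tag{3.2}$$

**Theorem 3.1.** *Let (2.1) hold. Then*

$$E=(X\cap\operatorname{conv}\mathcal A)\cup(\Sigma_{12}\cap P_{12})\cup\bigcup_{i=1,2}\big(\Sigma_i\cap(P_i\cup K_i)\big).$$

**Proof:** Lemma 2.1 gives $\Sigma_J\cap P_J\subseteq E$ for every $J$. Since $\operatorname{conv}\mathcal A\subseteq P_J$, we get $X\cap\operatorname{conv}\mathcal A\subseteq E$. The same lemma gives $E\cap\Sigma_{12}=\Sigma_{12}\cap P_{12}$. A point of $\Sigma_\emptyset\setminus\operatorname{conv}\mathcal A$ is not in $E$, because a short step towards its projection onto $\operatorname{conv}\mathcal A$ is feasible and decreases all distances.

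By symmetry, it remains to consider $x\in\Sigma_1\setminus P_1$ and to show that $x\in E$ if and only if $x\in K_1$. Fix $h^*\in H_1$ with $h^*(x)<0$.

*Case 1: $C_1=\mathbb Rh_0$ is a line.* Then $h^*$ vanishes on $\mathcal A$, so we are dealing with strict efficiency and $h_0\in H$. By (3.2), $x\in E$ if and only if $Q(x,h_0)<0$. This inequality forces $h_0(d^2)\ne0$, so it is equivalent to $x\in K_1$ by (3.1).

*Case 2: $C_1$ is not a line.* The formula

$$|h|_x^2:=\pi(x)\|u_h\|^2+(h(d^2)+h(x))^2$$

defines a Euclidean norm on the affine functions, and $Q(x,h)=|h|_x^2-(h(d^2)-h(x))^2$. Consider the closed convex cone

$$\mathcal L:=\{h\mid |h|_x\le h(d^2)-h(x)\}.$$

For nonconstant $h$, the inequality $Q(x,h)\le0$ forces $h(x)h(d^2)<0$. Hence the nonzero elements of $\mathcal L$ are exactly the $h$ with $Q(x,h)\le0$ and $h(x)<0<h(d^2)$.

Let $x\in K_1$. Then $\mathcal G_1\subseteq\mathcal L$. Take a nonzero $h\in H_1$. If $h$ is a positive multiple of a generator, that generator lies in $H$, and $Q(x,h)<0$ by the definition of $K_1$. Otherwise $h$ is a positive combination of generators that do not all lie on one ray. The strict triangle inequality then gives $|h|_x<h(d^2)-h(x)$, so again $Q(x,h)<0$. Thus $x\in E$.

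Conversely, let $x\in E$. If $h\in C_1$ and $h(x)\le0$, then (3.2) gives $h+\varepsilon h^*\in\mathcal L$ for all $\varepsilon>0$, and so $h\in\mathcal L$. In particular, $0$ is the only element of $C_1$ that vanishes at $x$.

Suppose that some $h\in C_1$ has $h(x)>0$. A positive combination of $h$ and $h^*$ vanishes at $x$ and is therefore zero, so $\mathbb Rh^*\subseteq C_1$. Adding a suitable multiple of $h^*$ to any element of $C_1$ then gives zero as well. Hence $C_1=\mathbb Rh^*$, a contradiction. We conclude that $C_1\subseteq\mathcal L$. Together with (3.1) and (3.2), this yields $x\in K_1$. □

### 3.2. Upper bounds on the number of components

**Theorem 3.2.** *Let (2.1) hold and let $\operatorname{card}\mathcal A\le m$. Then the following assertions hold:*

1°. *For fixed $n$, we have $b_0(E)=O(m^{\lfloor n/2\rfloor^2})$.*

2°. *We have $b_0(E)\le2^{O(m^2)}$, with a constant independent of $n$.*

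3°. *If $r_1=r_2$, then $b_0(E)\le8$.*

**Proof:**

1°. Either $\operatorname{conv}\mathcal A\subseteq\Sigma_\emptyset$, or each point of $\Sigma_\emptyset\cap\operatorname{conv}\mathcal A$ is joined to $X\setminus\Sigma_\emptyset$ by a segment in $X\cap\operatorname{conv}\mathcal A$. So at most one component of $E$ lies in $\Sigma_\emptyset$. By Theorem 3.1 and (3.1), $E\setminus\Sigma_\emptyset$ is a union of five sets, each cut out of a sphere by at most $U(m+2,n)+2$ linear inequalities. Lemma 2.2 gives

$$b_0(E)\le1+5\,U\big(U(m+2,n)+3,\ n\big).\tag{3.3}$$

Now apply (2.4).

2°. For $n\le m+2$, this follows from (3.3) and (2.4). For $n>m+2$, choose affine subspaces $W\subseteq W'$ of dimensions $m+1$ and $m+2$ with $\mathcal A\cup\{d^1,d^2\}\subseteq W$. The isometries fixing $W$ pointwise preserve $g$, $X$ and $E$. Their orbits are connected and meet $W'$. Hence $b_0(E)\le b_0(E\cap W')$, and $E\cap W'$ is the solution set of the problem posed in $W'$. For strict efficiency, notice that a point outside $W$ is a solution of neither problem, because its mirror image in $W$ has the same objective values.

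3°. Let $I:=[d^1,d^2]$. For $x\in\Sigma_J$, let $T(x)$ be the set of convex combinations $a=\nu x+\sum_{i\in J}\nu_id^i$ with $\nu>0$. A closed half-plane bounded by the line through $I$ meets $D_1\cup D_2$ in the union of a triangle, with base $I$ and apex in $\Sigma_{12}$, and two circular sectors, with arcs in $\operatorname{cl}\Sigma_1$ and $\operatorname{cl}\Sigma_2$. Consequently, $\bigcup_{x\in X}T(x)=\mathbb R^n\setminus I$. For $a\in T(x)$ and $y\in X$, we have

$$\|y-a\|^2-\|x-a\|^2=\nu\|y-x\|^2+\sum_{i\in J}\nu_i(\|y-d^i\|^2-r_i^2).$$

So $x$ is the unique point of $X$ nearest to $a$, and the nearest point map is continuous on $\mathbb R^n\setminus I$.

Let $E_0:=\bigcup_J(\Sigma_J\cap P_J)$. If $H_J\neq\emptyset$, then by (2.3) a point $x\in\Sigma_J$ lies in $P_J$ exactly when $T(x)$ meets $\operatorname{conv}\mathcal A$. Thus $E_0$ is the union of a continuous image of $(\operatorname{conv}\mathcal A)\setminus I$ and possibly some of the sets $\Sigma_1,\Sigma_2,\Sigma_{12}$.

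The set $(\operatorname{conv}\mathcal A)\setminus I$ has at most two components. This is clear if $\mathcal A$ lies on the line through $I$. Otherwise, take a hyperplane containing $I$ but not $\mathcal A$. Every point of the set is joined within the set to one of the two convex parts lying strictly on either side. Hence $b_0(E_0)\le2+1+1+2=6$.

It remains to show that $\Sigma_1\cap K_1$ adds at most one component; the same then holds for $\Sigma_2\cap K_2$. Assume that $K_1\ne\emptyset$. Since $r_1=r_2$, each set $S_1\cap\sigma_h(D_2^h)$, $h\in\mathcal G_1$, is $S_1$ or a cap smaller than a hemisphere. So $K_1$ is path-connected. If $K_1\subseteq\Sigma_1$, we are done.

Otherwise, each point of $\Sigma_1\cap K_1$ is the start of a path that stays in $\Sigma_1\cap K_1$ until it ends at some $x\in K_1\cap\Sigma_{12}$. We claim that $x\in P_{12}$, so that $x\in E_0$. If $C_1$ is not a line, all its generators are positive at $d^2$, and $C_{12}=\{0\}$. If $C_1=\mathbb Rh_0$, then $C_{12}=-\mathbb R_+h_0$, and $4h_0(x)h_0(d^2)=Q(x,h_0)\le0$ gives $h_0(x)\le0$. In both cases the claim follows. □

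**Remark 3.1.** For pairwise disjoint open balls and $n\ge2$, the efficient and weakly efficient sets are connected. Indeed, $x\in S_i$ lies in $\operatorname{conv}\mathcal A+\operatorname{cone}(\mathcal A-d^i)$ exactly when $]d^i,x]$ meets $\operatorname{conv}\mathcal A$. So, by (1.1), each of the two sets is the image of a set $Y$ with $\operatorname{rint}(\operatorname{conv}\mathcal A)\subseteq Y\subseteq\operatorname{conv}\mathcal A$ under the set-valued nearest point map onto $X$. The set $Y$ is connected, and the map is upper semi-continuous with connected values.

## 4. CONSTRUCTION OF DEMAND POINTS FROM POLYHEDRAL MODELS

From now on, let $r_1<r_2$. After a similarity transformation, we have $d^1=0$, $r_1=1$, $d^2=(0,\dots,0,\delta)$ and $r_2=r>1$, where $r-1<\delta<r+1$. We fix the positive constants

$$\gamma:=\delta+1-r,\qquad\alpha:=\delta+1+r,\qquad\beta:=(r-1)/\gamma.$$

**Definition 4.1.** *A model of size at most $m$ on $\mathbb R^j$ is a pair $(\Omega,G)$, where*

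$$\Omega=\{w\mid l_i(w)\le0\text{ for all }i\in I\}$$

*is nonempty and bounded, $G=\max_{i\in I'}l_i$, the functions $l_i$ are affine, and $I,I'$ are disjoint nonempty index sets with at most $m$ elements in total. The transform of the model is the convex function*

$$\varphi(p):=\max_{w\in\Omega}\big[\alpha\|w\|^2+2\langle p,w\rangle-G(w)\big].$$

*The set of all these transforms is denoted by $\mathcal F_j(m)$.*

Notice that $\mathcal F_j(m)$ is closed under adding constants.

**Definition 4.2.** *A continuous function $\Phi:\mathbb R^j\to\mathbb R$ has $N$ wells if there are pairwise disjoint bounded open sets $O_1,\dots,O_N$ such that $\Phi$ is positive on each $\operatorname{bd}O_i$ and negative somewhere in each $O_i$.*

This property is invariant under invertible linear changes of variables. If $\Phi$ has $N$ wells and $\Phi_R\to\Phi$ uniformly on compact sets, then $\Phi_R$ has $N$ wells for all large $R$. We will also use that pointwise convergence of finite convex functions to a finite function is uniform on compact sets.

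### 4.1. From wells to connected components

**Proposition 4.1.** *Let $\varphi\in\mathcal F_{n-1}(m)$, and suppose that $\Phi:=\varphi-\beta\|\cdot\|^2$ has $N\geq 1$ wells. Then there are a set $\mathcal A$ of at most $m$ demand points and pairwise disjoint, relatively open sets $Y_1,\dots,Y_N\subseteq S_1$ with $\operatorname{cl}Y_i\subseteq\Sigma_1$ such that, for all three solution concepts,*

$$E\cap Y_i=E\cap\operatorname{cl}Y_i\ne\emptyset$$

*and this set is open in $E$. In particular, $b_0(E)\ge N$.*

**Proof:** Write $z=(z',z_n)\in\mathbb R^{n-1}\times\mathbb R$, and put

$$x(p):=\big(p,-\sqrt{1-\|p\|^2}\big),\qquad h_{w,s}(z):=\langle w,z'\rangle+z_n-s.$$

Since $\pi(x(0))=\alpha\gamma>0$, we have $x(p)\in\Sigma_1$ for small $p$. The function $\widetilde Q(p,w,s):=Q(x(p),h_{w,s})$ equals

$$\big(1+\delta^2-r^2+2\delta\sqrt{1-\|p\|^2}\big)(1+\|w\|^2)+4(\delta-s)\big(\langle p,w\rangle-\sqrt{1-\|p\|^2}-s\big).$$

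It is convex in $s$, and $\widetilde Q(0,0,s)=(2s+1-\delta)^2-r^2$. This expression is negative at $s=0$. It vanishes, with derivative $4r$, at

$$s_0:=(\delta+r-1)/2=\delta-\gamma/2\in\ ]0,\delta[.$$

With $\rho:=\gamma/(4r)$, Taylor expansion gives, uniformly for bounded $(p,w,\tau)$,

$$\widetilde Q(\varepsilon p,\varepsilon w,s_0-\varepsilon^2\rho\tau)=\gamma\varepsilon^2\big[\alpha\|w\|^2+2\langle p,w\rangle-\beta\|p\|^2-\tau\big]+O(\varepsilon^4).\tag{4.1}$$

*Step 1: The demand points.* Let $(\Omega,G)$ be a model for $\varphi$, with $l_i(w)=\langle b_i,w\rangle+c_i$. For small $\varepsilon>0$, define

$$a^i:=\big(-\varepsilon^{-2}b_i,\ \delta-\varepsilon^{-1}c_i\big)\ \ (i\in I),\qquad a^i:=\big(-\varepsilon\rho b_i,\ s_0-\varepsilon^2\rho c_i\big)\ \ (i\in I').$$

Then

$$h_{\varepsilon w,s}(a^i)=\begin{cases}\delta-s-\varepsilon^{-1}l_i(w),&i\in I,\\ s_0-s-\varepsilon^2\rho\,l_i(w),&i\in I'.\end{cases}\tag{4.2}$$

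*Step 2: The cone $C_1$.* Let $h(z)=\varepsilon\langle w,z'\rangle+tz_n-s$ belong to $C_1$, so that $s\ge0$. Suppose that $t\le0$, and fix $w^0\in\Omega$. For $i\in I$, the inequality $h(a^i)\ge0$ gives

$$\langle b_i,w-tw^0\rangle\le t\big(\varepsilon\delta-l_i(w^0)\big)-\varepsilon s\le0.$$

As $\Omega$ is bounded, we get $w=tw^0$. The same inequalities then give $t=s=0$, so $h=0$. By (4.2), every nonzero element of $C_1$ is therefore a positive multiple of some $h_{\varepsilon w,s}$ with

$$w\in\Omega_\varepsilon:=\{w\mid l_i(w)\le\varepsilon\delta\text{ for }i\in I\},\qquad0\le s\le s_0-\varepsilon^2\rho\,G(w).\tag{4.3}$$

The compact sets $\Omega_\varepsilon$ decrease to $\Omega$ as $\varepsilon\downarrow0$.

*Step 3: Efficient points.* Choose one point $p$ with $\Phi(p)<0$ in each well $O_i$. For small $\varepsilon$ and all $w\in\Omega_\varepsilon$, the value $\widetilde Q(\varepsilon p,\varepsilon w,s)$ is negative at both ends of the interval in (4.3). At the left end this follows by continuity. At the right end it follows from (4.1) with $\tau=G(w)$, since the maximum of the bracket over $\Omega_\varepsilon$ tends to $\Phi(p)$. By convexity, the value is negative on the whole interval. Thus $x(\varepsilon p)\in\operatorname{SEff}(X\mid g)$ by (3.2).

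*Step 4: Dominated points.* Let $2\zeta>0$ be the minimum of $\Phi$ on $\bigcup_i\operatorname{bd}O_i$. For $p$ in this compact set, choose $w\in\Omega$ attaining $\varphi(p)$, and put

$$s:=s_0-\varepsilon^2\rho\,(G(w)+\zeta),\qquad h:=h_{\varepsilon w,s}.$$

For small $\varepsilon$, uniformly in $p$, we have $0<s<\delta$ and $h(x(\varepsilon p))<0$. Hence $h(d^1)<0$, and $h>0$ on $\mathcal A$ by (4.2). Moreover, (4.1) gives

$$Q(x(\varepsilon p),h)=\gamma\varepsilon^2(\Phi(p)-\zeta)+O(\varepsilon^4)>0.$$

Thus $x(\varepsilon p)\notin\operatorname{WEff}(X\mid g)$.

*Step 5: Separation.* Fix an open ball $B$ around $x(0)$ that has radius at most $1/2$ and misses $D_2$. For small $\varepsilon$, any function $h$ from Step 4 is negative on $B$. So $B$ misses $\operatorname{conv}\mathcal A$, and $E\cap B\subseteq\Sigma_1$ by Theorem 3.1. The closures of the sets $Y_i:=x(\varepsilon O_i)$ lie in $B$ for small $\varepsilon$. By Steps 3 and 4, these sets have the stated properties. □

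### 4.2. Three lemmata on models

For $N\in\mathbb N$ and $\kappa>0$, put

$$\Gamma_N:=\{0,\tfrac1N,\dots,1\},\qquad\mu:=\alpha\kappa^2+\kappa,$$

$$\theta(p):=\kappa\max_{t\in\Gamma_N}(2pt-t^2)=\kappa\big(p^2-\operatorname{dist}(p,\Gamma_N)^2\big)\quad(p\in\mathbb R).$$

The first lemma produces $\theta$ from few inequalities. It is a variant of the parabola construction in [2, Th. 1.3], and we include a direct proof.

**Lemma 4.1.** *Let $M\ge2$ and $k\ge1$ be integers, and let $N=M^k$. There is a model $(Z,F)$ on $\mathbb R\times\mathbb R^{2k-2}$ of size at most $k(M+5)-3$, with $Z\subseteq[0,1]^{2k-1}$, such that*

$$\max_{(t,y)\in Z}\big[\alpha\kappa^2t^2+2\kappa pt-\mu F(t,y)\big]=\theta(p)\quad\text{for all }p\in\mathbb R,\ \kappa>0.\tag{4.4}$$

**Proof:** Let $\chi_N(t):=\max_{i\in\mathbb Z}(t-\frac iN)(\frac{i+1}N-t)$. The maximum is attained at an interval containing $t$. The function $\chi_N$ is even and has period $1/N$. We construct $(Z,F)$ such that

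- (a) $F(t,y)\ge t^2+\chi_N(t)$ on $Z$;
- (b) for each $t\in\Gamma_N$, there is $y$ with $(t,y)\in Z$ and $F(t,y)=t^2$.

These properties imply (4.4). Indeed, $t^2+\chi_N(t)$ is affine between consecutive points of $\Gamma_N$. On such an interval, (a) bounds the bracket by a convex function of $t$ whose values at the endpoints are $\kappa(2pt-t^2)$. By (b), these values are attained.

For $k=1$, take $Z=[0,1]$ and $F(t)=M^{-2}\max_{0\le i<M}[(2i+1)Mt-i(i+1)]$. The size is $M+2$. Given $(Z,F)$ for $N$, define

$$Z':=\{(t,s,y,\tau)\mid t,\tau\in[0,1],\ (s,y)\in Z,\ F(s,y)\le\tau\},$$

$$F'(t,s,y,\tau):=M^{-2}\max_{0\le i\le M}\big[2iMt-i^2+\tau+(i\bmod2)(1-2s)\big].$$

The size increases by $M+5$. Let $\xi:=\operatorname{dist}(Mt,2\mathbb Z)$. The distances from $Mt$ to the even and to the odd elements of $\{0,\dots,M\}$ are $\xi$ and $1-\xi$. Hence, on $Z'$,

$$M^2(F'-t^2)=\tau-\xi^2+2\max\{0,\xi-s\}.$$

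Choose consecutive $a,b\in\Gamma_N$ with $a\le\xi\le b$. By (a), we have $\tau\ge(a+b)s-ab$. Since $0\le a+b\le2$, the last term above is at least $(a+b)(\xi-s)$. Therefore

$$M^2(F'-t^2)\ge(\xi-a)(b-\xi)=\chi_N(Mt)=M^2\chi_{MN}(t),$$

which is (a) for $MN$. If $t\in\Gamma_{MN}$, then $\xi\in\Gamma_N$. Taking $s=\xi$, $\tau=\xi^2$ and $y$ from (b) gives $F'=t^2$. □

The next lemma is the key step. It places several models at the vertices of a large simplex in one common space, so that their sizes add up but their dimensions do not. For $f\ge1$, let $v_1,\dots,v_{f+1}\in\mathbb R^f$ be unit vectors forming a regular simplex $\Delta$ centered at $0$.

**Lemma 4.2.** *Let $j,f\ge1$ and $1\le\ell\le f+1$. Let $\varphi_i\in\mathcal F_{j+f}(m_i)$ for $i\le\ell$, and put $\varphi_i:=0$ for $i>\ell$. Then there are functions*

$$\varphi^R\in\mathcal F_{j+f}(m_1+\dots+m_\ell+2j+f+2)$$

*such that, uniformly for $(p,q)$ in compact subsets of $\mathbb R^j\times\mathbb R^f$,*

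$$\lim_{R\to\infty}\varphi^R(p,q/R)=\max_{1\le i\le f+1}\big[\varphi_i(p,0)+2\langle q,v_i\rangle\big].$$

**Proof:** Write $w=(w',w'')\in\mathbb R^j\times\mathbb R^f$, and identify $v_i$ with $(0,v_i)$. For $i\le\ell$, let $(\Omega_i,G_i)$ be a model for $\varphi_i$. Choose $c\ge1$ such that

$$\Omega_i\subseteq[-c/2,c/2]^j\times c\Delta\quad\text{and}\quad G_i\ge-c\ \text{ on }\Omega_i\qquad(i\le\ell).$$

Let $R\ge c$. Let $G_i^R$ be the maximum of $G_i$ and of the functions $-c+\sqrt R\,l$, where $l\le0$ runs through the inequalities defining $\Omega_i$. Then $G_i^R=G_i$ on $\Omega_i$.

Let $\lambda_i(w)$ be the barycentric coordinates of $w''$ with respect to $(R+c)\Delta$, and let $\Lambda:=\lambda_1+\dots+\lambda_\ell$. Define

$$\Omega^R:=\{w\mid\lambda_i(w)\ge0\text{ for all }i,\ \|w'\|_\infty\le c\Lambda(w)\},$$

$$\psi_0(w):=\alpha\|w\|^2-\alpha(R+c)^2+10\alpha cR\,\Lambda(w),$$

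$$\psi_i(w):=\alpha\|w-Rv_i\|^2-G_i^R(w-Rv_i)\quad(1\le i\le\ell),$$

and $\psi:=\min\{\psi_0,\dots,\psi_\ell\}$. Then $G^R:=\alpha\|\cdot\|^2-\psi$ is a maximum of at most $1+\sum_i m_i$ affine functions. So $(\Omega^R,G^R)$ is a model of the required size, and its transform satisfies

$$\varphi^R(p,q/R)=\max_{w\in\Omega^R}\big[\psi(w)+2\langle p,w'\rangle+2\langle q,w''\rangle/R\big].\tag{4.5}$$

By convexity, it suffices to prove convergence for fixed $(p,q)$.

*Lower estimate.* If $w-Rv_i$ stays bounded, then $\psi_{i'}(w)\to\infty$ for all $i'\in\{1,\dots,\ell\}\setminus\{i\}$. Indeed, the quadratic term has order $R^2$, while the other term is $O(R^{3/2})$.

For $i>\ell$, take $w=(R+c)v_i\in\Omega^R$. Then $\psi_0(w)=0$, so the bracket in (4.5) tends to $2\langle q,v_i\rangle$.

For $i\le\ell$, take $w=Rv_i+z$, where $z\in\Omega_i$ attains $\varphi_i(p,0)$. Then $w''\in(R+c)\Delta$ and $\Lambda(w)\ge\lambda_i(w)\ge R/(R+c)\ge1/2$, so $w\in\Omega^R$. Since $\|w\|\ge R-c$, we get $\psi_0(w)\ge\alpha cR$. Thus $\psi(w)=\alpha\|z\|^2-G_i(z)$ for large $R$, and the bracket tends to $\varphi_i(p,0)+2\langle q,v_i\rangle$.

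*Upper estimate.* Let $w=w(R)$ be a maximizer in (4.5). The linear terms are bounded on $\Omega^R$ independently of $R$. By the lower estimate, $\psi(w)$ is therefore bounded below as $R\to\infty$. Let $\lambda_i$ be the largest barycentric coordinate of $w$. Since the edges of $\Delta$ have length at least one,

$$1-\frac{\|w''\|^2}{(R+c)^2}=\sum_{a<b}\lambda_a\lambda_b\|v_a-v_b\|^2\ge\frac{1-\lambda_i}{f+1}.$$

Also $\|w'\|^2\le jc^2\Lambda$. Hence, for a constant $c'$ independent of $R$,

$$\psi(w)\le\psi_0(w)\le c'R\Lambda-\frac{\alpha R^2(1-\lambda_i)}{f+1}.\tag{4.6}$$

It follows that $1-\lambda_i=O(1/R)$, so $z:=w-Rv_i$ is bounded. From any sequence $R\to\infty$, pass to a subsequence along which $i$ is constant and $z\to\bar z$.

If $i>\ell$, then $\Lambda\le1-\lambda_i$. So $w'\to0$, and (4.6) gives $\psi(w)\le0$ for large $R$. The upper limit of (4.5) is at most $2\langle q,v_i\rangle$.

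If $i\le\ell$, then $G_i^R(z)$ is bounded above, because $\psi_i(w)\ge\psi(w)$. This forces $\bar z\in\Omega_i$. As $\psi(w)\le\alpha\|z\|^2-G_i(z)$, the upper limit of (4.5) is at most $\varphi_i(p,0)+2\langle q,v_i\rangle$. □

The last lemma counts the wells of the limit functions that we will obtain.

**Lemma 4.3.** *Let $f\ge0$ and $1\le k\le f+1$. Let $V_1,\dots,V_{f+1}\in\mathbb R^f$ be affinely independent, with $\sum_i\omega_iV_i=0$ for positive weights $\omega_i$ of sum one. Assume that $\omega_1=\dots=\omega_k=\beta/\kappa$. For $p\in\mathbb R^k$, put $\theta_i(p):=\theta(p_i)$ if $i\le k$, and $\theta_i(p):=0$ if $i>k$. Then, with $c_0:=\beta(k-\frac12)/(4N^2)$, the function*

$$\Psi(p,q):=\max_i\big[\theta_i(p)+2\langle q,V_i\rangle\big]-\beta\|p\|^2+c_0$$

*on $\mathbb R^k\times\mathbb R^f$ has $N^k$ wells.*

**Proof:** The maximum is at least the mean of the $f+1$ terms with weights $\omega_i$. By affine independence, some $q$ makes all terms equal. Hence

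$$\min_q\Psi(p,q)=\beta\Big[\frac{k-1/2}{4N^2}-\sum_{i=1}^k\operatorname{dist}(p_i,\Gamma_N)^2\Big].$$

The grid $\Gamma_N^k$ divides $[0,1]^k$ into $N^k$ cubes. The sum equals $k/(4N^2)$ at the center of each cube and is at most $(k-1)/(4N^2)$ on its boundary. If $f=0$, the open cubes are the wells. If $f\ge1$, then $0\in\operatorname{int}\operatorname{conv}\{V_1,\dots,V_{f+1}\}$, so $\Psi(p,q)\to\infty$ as $\|q\|\to\infty$, uniformly for $p\in[0,1]^k$. The products of the open cubes with a sufficiently large open ball are then wells. □

## 5. LOCATION PROBLEMS WITH MANY COMPONENTS

We can now prove the main theorem.

**Theorem 5.1.** *Let (2.1) hold with $r_1<r_2$. Then the following assertions hold:*

1°. *Let $k=\lfloor n/2\rfloor$. For every integer $M\ge2$, there is a set of at most $k^2(M+10)$ demand points for which each of $\operatorname{SEff}(X\mid g)$, $\operatorname{Eff}(X\mid g)$ and $\operatorname{WEff}(X\mid g)$ has at least $M^{k^2}$ connected components.*

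2°. *Let $n\ge6$ and $k=\lfloor(n+2)/4\rfloor$. There is a set of at most $6n$ demand points for which each of the three sets has at least $2^{k^2}$ connected components.*

**Proof:**

1°. Put $f:=n-1-k\in\{k-1,k\}$, $N:=M^k$ and $\kappa:=(f+1)\beta$. Take $(Z,F)$ from Lemma 4.1. If $n$ is odd, append to $y$ one more coordinate ranging over $[0,1]$. We obtain a model on $\mathbb R^{n-1}$ of size at most $k(M+5)$.

For $i\le k$ and $\eta>0$, consider the linear isomorphism of $\mathbb R^{n-1}$ that puts $\kappa t$ in coordinate $i$ and $\eta y$ in the other coordinates. Transport $(Z,\mu F)$ by this map, and let $\varphi_{i,\eta}$ be the transform of the resulting model. By (4.4),

$$\varphi_{i,\eta}(p,0)\to\theta(p_i)\quad\text{as }\eta\downarrow0,$$

uniformly for $p$ in compact subsets of $\mathbb R^k$.

If $n=2$, then $k=1$ and $f=0$. By Lemma 4.3, the function $\varphi_{1,\eta}+c_0-\beta|\cdot|^2$ has $M$ wells for small $\eta$, and Proposition 4.1 applies.

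Let $n\ge3$, and put $\varphi_{i,\eta}:=0$ for $i>k$. By Lemma 4.3 with $V_i=v_i$ and $\omega_i=1/(f+1)$, we can fix $\eta$ so small that

$$\max_i\big[\varphi_{i,\eta}(p,0)+2\langle q,v_i\rangle\big]-\beta\|p\|^2+c_0\tag{5.1}$$

has $N^k=M^{k^2}$ wells. Apply Lemma 4.2 with $j=\ell=k$, and put $\Phi_R:=\varphi^R+c_0-\beta\|\cdot\|^2$. Then $\Phi_R(p,q/R)$ converges to (5.1) uniformly on compact sets. So $\Phi_R$ has $M^{k^2}$ wells for large $R$. The size of the model is at most

$$k^2(M+5)+2k+f+2\le k^2(M+10).$$

Proposition 4.1 gives the assertion.

2°. In this construction, all $k$ coordinates share a single copy of $(Z,F)$. Put $f:=n-2k\ge2k-2$, $N:=2^k$ and $\kappa:=k(f+1)\beta$, and notice that $k\ge2$. Take $(Z,F)$ from Lemma 4.1 with $M=2$, and append coordinates ranging over $[0,1]$ until $y\in\mathbb R^f$. The size is then at most $7k+2f$.

Let $v'_1,\dots,v'_k\in\mathbb R^{k-1}$ be unit vectors forming a regular simplex centered at $0$, with barycentric coordinates $\lambda'_i$. Define

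$$\Pi:=\Big\{(z,v,y)\in\mathbb R^k\times\mathbb R^{k-1}\times\mathbb R^f\ \Big|\ 0\le z_i\le\lambda_i'(v)\text{ for all }i,\ \big(\textstyle\sum_iz_i,y\big)\in Z\Big\}.$$

For $L\ge1$, equip $\Pi$ with the function $\mu F(\sum_iz_i,y)+\alpha L^2$, and transport this model by $(z,v,y)\mapsto(\kappa z,Lv,y/L)$. Its transform $\varphi_L$ lies in $\mathcal F_{n-1}(9k+2f)$, and $\varphi_L(p,q'/L,0)$ equals

$$\max_\Pi\Big[\alpha L^2(\|v\|^2-1)+\alpha\kappa^2\|z\|^2+\frac{\alpha\|y\|^2}{L^2}+2\kappa\langle p,z\rangle+2\langle q',v\rangle-\mu F\big(\textstyle\sum_iz_i,y\big)\Big].$$

On the compact set $\Pi$, the first term is nonpositive and vanishes exactly when $v$ is one of the $v'_i$. For $v=v_i'$, only the coordinate $z_i$ of $z$ can be nonzero, and $(z_i,y)$ ranges over $Z$. By (4.4),

$$\lim_{L\to\infty}\varphi_L(p,q'/L,0)=\max_{i\le k}\big[\theta(p_i)+2\langle q',v_i'\rangle\big],$$

and the convergence is uniform on compact sets by convexity.

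Consider the $k+f$ points $(v'_i,v_1)$, $1\le i\le k$, and $(0,v_i)$, $2\le i\le f+1$. They are affinely independent in $\mathbb R^{k-1+f}$. The origin is their convex combination with weight $1/(k(f+1))=\beta/\kappa$ for each of the first $k$ points and weight $1/(f+1)$ for each of the others. By Lemma 4.3, we can fix $L$ so large that

$$\max\Big\{\varphi_L(p,q'/L,0)+2\langle q,v_1\rangle,\ \max_{i\ge2}2\langle q,v_i\rangle\Big\}-\beta\|p\|^2-\beta\|q'/L\|^2+c_0\tag{5.2}$$

has $N^k=2^{k^2}$ wells as a function of $(p,q',q)$.

Apply Lemma 4.2 with $j=2k-1$, $\ell=1$ and $\varphi_1=\varphi_L$. For $\Phi_R:=\varphi^R+c_0-\beta\|\cdot\|^2$, the functions $\Phi_R(p,q'/L,q/R)$ converge to (5.2) uniformly on compact sets. So $\Phi_R$ has $2^{k^2}$ wells for large $R$. Since $k\le n/3$, the size of the model is at most

$$(9k+2f)+2(2k-1)+f+2=3n+7k\le6n.$$

Proposition 4.1 completes the proof. □

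**Corollary 5.1.** *Fix two different radii and a distance between the centers as in (2.1), and fix one of the three solution concepts. Let $b(m,n)$ be the maximum of $b_0(E)$ over all sets of at most $m$ demand points in $\mathbb R^n$. Then, as $m\to\infty$,*

$$b(m,n)=\Theta\big(m^{\lfloor n/2\rfloor^2}\big)\ \text{ for each fixed }n\ge2,\qquad\max_{n\ge2}b(m,n)=2^{\Theta(m^2)}.$$

*The implied constants do not depend on the balls.*

**Proof:** The upper bounds are given by Theorem 3.2. For the lower bounds, use Theorem 5.1 (1°) with $M=\lfloor m/k^2\rfloor-10$, and Theorem 5.1 (2°) with $n=\lfloor m/6\rfloor$. □

Finally, we return to formula (1.1). An *attraction-repulsion problem* is given by finite sets $\mathcal A'\ne\emptyset$ and $\mathcal B'$. It asks to minimize simultaneously, over $\mathbb R^n$, the functions $\|x-a\|$, $a\in\mathcal A'$, and $-\|x-b\|$, $b\in\mathcal B'$. Formula (1.1) uses one such problem on each sphere.

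**Corollary 5.2.** *Consider an instance constructed in Theorem 5.1, and let $N_0$ be the lower bound stated there. Suppose that*

$$E\cap\Sigma_1=\Sigma_1\cap(P^1\cup\dots\cup P^\ell),$$

*where each $P^j$ is the set of (strictly, weakly) efficient solutions of an attraction-repulsion problem with arbitrary data $\mathcal A_j,\mathcal B_j$. Then*

$$\sum_{j=1}^\ell(\operatorname{card}\mathcal A_j)(1+\operatorname{card}\mathcal B_j)\ge N_0.$$

**Proof:** As in Section 2.1, formula (2.2) shows that $P^j$ consists of the points at which all functions of a certain family are nonnegative. This family is either empty or a dense subset of $\{h\mid h\ge0\text{ on }\mathcal A_j,\ h\le0\text{ on }\mathcal B_j\}$. By (2.3), $P^j$ is $\mathbb R^n$ or $\operatorname{conv}\mathcal A_j+\operatorname{cone}(\mathcal A_j-\mathcal B_j)$. In both cases,

$$b_0(S_1\cap P^j)\le(\operatorname{card}\mathcal A_j)(1+\operatorname{card}\mathcal B_j),$$

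in the second case by Lemma 2.2. The $N_0$ disjoint nonempty sets $E\cap Y_i$ from Proposition 4.1 are open and closed in $S_1\cap\bigcup_jP^j$. So each of them contains a component of some $S_1\cap P^j$. □

For example, suppose that each subproblem uses attracting points from $\mathcal A$ and at most two repulsive points. For fixed $n$, the worst case then requires $\Omega(m^{\lfloor n/2\rfloor^2-1})$ subproblems on the smaller sphere alone. For the instances in Theorem 5.1 (2°), every such decomposition involves $2^{\Omega(n^2)}$ points in total, counted with multiplicity, whatever subproblems are used.

## 6. CONCLUSION

For two forbidden Euclidean balls in dimension $n\ge2$, the Pareto efficient set behaves in one of three ways. If the open balls are disjoint or nested, it is connected, by the description in [6]. If they overlap without being nested and have equal radii, it has at most eight components. In all remaining cases, the worst-case number of components is $\Theta(m^{\lfloor n/2\rfloor^2})$ for fixed $n$. In particular, the disjointness assumption in [6] cannot be replaced by the assumption that the overlap is small.

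Our examples are obtained by taking limits. Some demand points are far away and the components are very small, and we have not estimated these scales. We also leave open the exact order of growth for a fixed number of three or more overlapping balls.

## REFERENCES

[1] AMENTA, N. AND ZIEGLER, G.M. (1999): Deformed products and maximal shadows of polytopes. **Contemp Math** 223:57-90.

[2] BACH, E., DISSER, Y., HUIBERTS, S. AND MOSIS, N. (2025): An unconditional lower bound for the active-set method in almost-linear programming. arXiv:2507.16648 (preliminary version in SODA 2026).

[3] CARRIZOSA, E., CONDE, E., FERNANDEZ, F.R. AND PUERTO, J. (1995): Planar point-objective location problems with nonconvex constraints: A geometrical construction. **J Global Optim** 6(1):77-86.

[4] DURIER, R. AND MICHELOT, C. (1986): Sets of efficient points in a normed space. **J Math Anal Appl** 117(2):506-528.

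[5] EDELSBRUNNER, H. AND PACH, J. (2023): Maximum Betti numbers of Čech complexes. arXiv:2310.14801.

[6] GÜNTHER, C. (2018): Pareto efficient solutions in multi-objective optimization involving forbidden regions. **Investigación Operacional** 39(3):353-390.

[7] GÜNTHER, C. AND TAMMER, C. (2018): On generalized-convex constrained multi-objective optimization. **Pure Appl Funct Anal** 3(3):429-461.

[8] HIEU, V.T. (2018): An application of the Tarski-Seidenberg theorem with quantifiers to vector variational inequalities. arXiv:1803.00201.

[9] HIEU, V.T. (2018): Numbers of the connected components of the solution sets of monotone affine vector variational inequalities. arXiv:1803.00198.

[10] HIEU, V.T. (2026): A connectedness result for convex polynomial multi-objective optimization without boundedness. arXiv:2610.01029.

[11] HOA, T.N., PHUONG, T.D. AND YEN, N.D. (2005): Linear fractional vector optimization problems with many components in the solution sets. **J Ind Manag Optim** 1(4):477-486.

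[12] JOURANI, A., MICHELOT, C. AND NDIAYE, M. (2009): Efficiency for continuous facility location problems with attraction and repulsion. **Ann Oper Res** 167(1):43-60.

[13] McMULLEN, P. (1970): The maximum numbers of faces of a convex polytope. **Mathematika** 17(2):179-184.

[14] NDIAYE, M. AND MICHELOT, C. (1998): Efficiency in constrained continuous location. **European J Oper Res** 104(2):288-298.

[15] RUNGE, V. (2018): Is a finite intersection of balls covered by a finite union of balls in Euclidean spaces? arXiv:1804.06699.
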